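\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\N}{\mathcal N}
\newcommand{\LL}{\mathcal L}
\newcommand{\TT}{\mathcal T}
\newcommand{\GG}{\mathcal G}
\newcommand{\dd}{\mathrm d}

\title{Total variance of the thermofield-double Lanczos coefficients in large Gaussian ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lanczos coefficients of the thermofield-double state depend only on the energy levels, so their fluctuations measure level correlations directly. Their variances were recently computed for three levels, whereas the known large-dimension formulas concern random initial states. We determine the total variance along the Krylov chain for the Gaussian ensembles with $d\to\infty$ levels, at any fixed Dyson index $\beta_D>0$ and any fixed inverse temperature. The variances of the diagonal coefficients sum to $\psi(1+\beta_D/2)-\ln(\beta_D/2)$, where $\psi$ is the digamma function, and those of the off-diagonal coefficients sum to one quarter of this value. The constant is independent of the temperature and strictly smaller than the value $2/\beta_D$ for a random state. The factor of four also holds for covariances at any fixed distance, summed with a continuous weight along the chain. The proof combines an exact sum rule, concavity in the spectral weights, and a Mermin--Wagner argument for the Toda flow induced by displacing the levels.
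\end{abstract}

\section{Introduction}

The Lanczos algorithm turns the evolution of a quantum state into hopping on a chain, with on-site energies $a_n$ and hopping amplitudes $b_n$. The mean position on this chain is the spread complexity \cite{BCMW}. The standard initial state is the thermofield double (TFD), for which the chain is a function of the energy levels alone \cite{BCMW,EJX,Basu}. The density of states fixes the smooth profile of the coefficients, and information about level correlations must reside in the fluctuations around it. The size of such fluctuations has been used numerically to distinguish chaotic from integrable systems, for both operators and states \cite{RSSS,HMTW,BMW2}.

Analytic results on these fluctuations rely on a random initial state. For the Gaussian ensembles, the coefficients are then independent, with $\Var a_n=2/(\beta_Dd)\simeq4\Var b_n$ \cite{DE}. Balasubramanian, Magan and Wu extended the covariance formula, including the factor of four, to general matrix potentials by a saddle-point argument \cite{BMW1,BMW2}. Recent results on the mean profile \cite{Qu} and on Floquet chains \cite{MGG} also use random states. The solvability comes from the particular distribution of the spectral weights, and it is lost for the TFD state, whose $2d-1$ coefficients are nonlinear functions of only $d$ levels. For this state, Nandy \cite{Nandy} computed variances at $d=3$ and infinite temperature and found $\Var a_1/\Var b_1$ close to four. That work asks how such results connect, through the Lanczos coefficients, to the density of states and the spectral form factor (SFF) at large $d$. To our knowledge, the large-$d$ variances for the TFD state have not been determined.

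Here we prove that, in the Gaussian ensemble with fixed Dyson index $\beta_D>0$ and at fixed inverse temperature $\beta\ge0$,
\begin{equation}
\lim_{d\to\infty}\sum_{n}\Var a_n=4\lim_{d\to\infty}\sum_n\Var b_n=c_{\beta_D},\qquad
c_{\beta_D}=\psi\Big(1+\frac{\beta_D}{2}\Big)-\ln\frac{\beta_D}{2},
\label{main}
\end{equation}
where $\psi=\Gamma'/\Gamma$. For the orthogonal, unitary and symplectic ensembles,
\begin{equation}
c_1=2-\gamma-\ln2\approx0.730,\quad c_2=1-\gamma\approx0.423,\quad c_4=\tfrac32-\gamma-\ln2\approx0.230,
\end{equation}
with $\gamma$ Euler's constant. A random state gives $2$, $1$ and $\frac12$ instead. The factor of four thus survives the removal of all randomness from the weights, but the magnitude of the fluctuations changes. The constant $c_{\beta_D}$ is twice Dyson's energy per particle of the logarithmic gas \cite{Dyson}.

The starting point is an identity between a nonlinear measure of the fluctuations and the Coulomb energy of the levels. It rearranges a formula of Dumitriu and Edelman \cite{DE} and is a finite-dimensional relative of the Killip--Simon sum rule \cite{KS,GNR}. The identity alone does not determine any variance. The energy could sit at the ends of the chain, in a few large defects, in slow modulations or in a shift of the mean, and it could be divided in any way between $a_n$ and $b_n$. For a spectrum symmetric about zero, for example, all $a_n$ vanish at infinite temperature.

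We exclude these possibilities with two arguments. First, equal weights are the average of random weights, so concavity gives inequalities between the TFD chain and the solvable one. Second, a smooth displacement of the levels acts on the chain as a Toda flow, which rotates the phase of each Fourier mode of the fluctuations. The modes near one energy can be rotated at arbitrarily small cost in probability. Following the idea of Mermin and Wagner \cite{MW}, we deduce that the relevant phase-dependent averages vanish.

Section \ref{sec:setup} states the theorem and derives the sum rule. Section \ref{sec:compare} compares the two chains, and Sec.~\ref{sec:ward} studies displacements of the levels. The proof is completed in Sec.~\ref{sec:var}, and Sec.~\ref{sec:concl} lists what remains open.

\section{Lanczos coefficients of a finite spectrum}
\label{sec:setup}

\subsection{Definitions and statement of the result}

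Let $H$ have levels $E_1<\dots<E_d$, and let the initial state $|K_0\rangle$ have spectral weights $w_k>0$ with $\sum_kw_k=1$. The Krylov vectors are $|K_n\rangle=P_n(H)|K_0\rangle$, where $P_n$ are the orthonormal polynomials of the weights. In this basis $H$ is a tridiagonal matrix $J$, with $J_{nn}=a_n$ for $0\le n<d$ and $J_{n,n-1}=b_n>0$. We denote by $J^{(n)}$ its block on the sites $n,\dots,d-1$ and put $Q_n(z)=\det(z-J^{(n)})$. The product $h_n=b_1^2\cdots b_n^2$ is the minimum of $\sum_kw_kP(E_k)^2$ over monic polynomials of degree $n$, and Heine's formula reads
\begin{equation}
\mathcal D_n\equiv h_0\cdots h_{n-1}=\sum_{|S|=n}\ \prod_{k\in S}w_k\prod_{k<l\in S}(E_k-E_l)^2 .
\label{heine}
\end{equation}
The TFD state, evolved with the Hamiltonian of one copy, has $w_k\propto e^{-\beta E_k}$. In the Gaussian ensemble, the levels have density proportional to $e^{-s\mathcal H}$, where
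\begin{equation}
s=\frac{\beta_D}{2},\qquad \mathcal H=\frac d2\sum_kE_k^2-\sum_{k\neq l}\ln|E_k-E_l| .
\label{ens}
\end{equation}
Their empirical distribution converges to the semicircle law $\rho$ on $[-2,2]$. Averages are written $\langle\cdot\rangle$. We set $b(x)=\sqrt{1-x}$ and $\bar b_n=b(n/d)$.

\begin{theorem}\label{thm}
Fix $\beta_D>0$ and $\beta\ge0$, and consider the TFD state in the ensemble \eqref{ens}. The following hold as $d\to\infty$.
\begin{enumerate}
\item[(i)] $\sum_n\Var a_n\to c_{\beta_D}$ and $\sum_n\Var b_n\to c_{\beta_D}/4$.
\item[(ii)] For every continuous $\chi$ on $[0,1]$ and every fixed integer $l\ge0$,
\[
\sum_n\chi(n/d)\big[\Cov(a_n,a_{n+l})-4\Cov(b_n,b_{n+l})\big]\to0 .
\]
\item[(iii)] For $\beta=0$, one has $\sum_n(\langle b_n\rangle-\bar b_n)^2\to0$, and $\sum_na_n^2+4\sum_n(b_n-\bar b_n)^2\to2c_{\beta_D}$ in probability.
\end{enumerate}
\end{theorem}

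We take $\beta=0$ until Sec.~\ref{sec:temp}. Constants $C,c>0$ do not depend on $d$, and $o(1)$ refers to $d\to\infty$ with all other parameters fixed. The \emph{bulk} is a range $\delta\le n/d\le1-\delta$ with fixed $\delta>0$. We often use the Combes--Thomas estimate \cite{Teschl}: the resolvent of a bounded tridiagonal matrix decays exponentially away from the diagonal, uniformly for $z$ at a fixed distance from the spectrum.

\subsection{Sum rule and spectral form factor}

Let $\bar J$ have $a_n=0$ and $b_n=\bar b_n$. Its determinants $Q_n$ are rescaled Hermite polynomials, so that $Q_0'=d\,Q_1$. Since $Q_1/Q_0=\sum_kw_k/(z-E_k)$, all its weights equal $1/d$. We collect the entries of $V=J-\bar J$ in one sequence,
\begin{equation}
v_{2n}=a_n,\qquad v_{2n-1}=2(b_n-\bar b_n),
\end{equation}
with Euclidean norm $\|v\|$ and maximum norm $\|v\|_\infty$. Define the \emph{noise}
\begin{equation}
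\N=\frac12\sum_na_n^2+\sum_ne_n,\qquad e_n=b_n^2-\bar b_n^2-\bar b_n^2\ln\frac{b_n^2}{\bar b_n^2}.
\end{equation}
The decomposition
\begin{equation}
e_n=(b_n-\bar b_n)^2+\Big[2\bar b_n(b_n-\bar b_n)-\bar b_n^2\ln\frac{b_n^2}{\bar b_n^2}\Big]
\label{split}
\end{equation}
has two nonnegative terms. Hence $\|v\|^2\le4\N$. In the bulk, $e_n\simeq\frac12v_{2n-1}^2$ for small $v_{2n-1}$.

Up to a constant, $\N=\frac12\Tr J^2-\frac1d\ln\mathcal D_d$. Inserting Eq.~\eqref{heine} and fixing the constant at $J=\bar J$, we obtain for arbitrary levels and weights
\begin{equation}
\N=\frac{\mathcal H-\bar{\mathcal H}}{d}-\frac1d\sum_k\ln(d\,w_k),
\label{sumrule}
\end{equation}
where $\bar{\mathcal H}$ is evaluated on the spectrum of $\bar J$. The second term is nonnegative and vanishes for equal weights. In that case, Frullani's integral $\int_0^\infty(\cos\omega t-\cos\omega't)\,\dd t/t=\ln|\omega'/\omega|$ gives
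\begin{equation}
\N=\frac12\Big(\sum_kE_k^2-d+1\Big)+d\int_0^\infty\frac{\dd t}{t}\big(|\mathcal R(t)|^2-|\bar{\mathcal R}(t)|^2\big).
\label{sff}
\end{equation}
Here $|\mathcal R(t)|^2=|d^{-1}\sum_ke^{-iE_kt}|^2$ is the normalized SFF, and $|\bar{\mathcal R}|^2$ is that of $\bar J$.

\subsection{Random weights and the mean noise}

Let $\tilde w$ be Dirichlet distributed with all parameters equal to $s$, independently of the levels. A tilde denotes quantities built from the same levels and the weights $\tilde w$. By the theorem of Dumitriu and Edelman \cite{DE}, the coefficients of $\tilde J$ are independent, $\tilde a_n$ is a centered Gaussian of variance $1/(sd)$, and $sd\,\tilde b_n^2$ is Gamma distributed with shape $s(d-n)$ and unit scale. With $j=d-n$,
\begin{equation}
\langle\tilde e_n\rangle=\frac jd\big[\ln(sj)-\psi(sj)\big]=\frac1{2sd}+O\Big(\frac1{dj}\Big).
\label{etilde}
\end{equation}
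Also $-\langle\ln(d\tilde w_k)\rangle=\psi(sd)-\psi(s)-\ln d$, which tends to $\ell\equiv\ln s-\psi(s)$. Subtracting the sum rules for $J$ and $\tilde J$ gives, for every $d$,
\begin{equation}
\langle\N\rangle=\frac1{2s}+\sum_{j=1}^d\frac jd\big[\ln(sj)-\psi(sj)\big]-\ell
\ \longrightarrow\ \frac1s-\ell=c_{\beta_D}.
\label{mean}
\end{equation}
For $d=2$ this equals $\frac1{2s}+\frac12[\ln s-\psi(s+\frac12)]$, as one also finds directly from $a_0=a_1=\frac12(E_1+E_2)$ and $b_1=\frac12(E_2-E_1)$.

By Stirling's formula, $\langle e^{sd\tilde e_n/2}\rangle\le C$, and likewise $\langle e^{sd\tilde a_n^2/4}\rangle\le C$. Thus $\tilde\N$ has bounded moments of all orders and variance $O(1/d)$. The same is true of $\N$, because Eq.~\eqref{sumrule} writes $\tilde\N$ as $\N$ plus an independent nonnegative variable.

\section{Comparison with a random initial state}
\label{sec:compare}

\subsection{Spectrum of the tail blocks}

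\begin{lemma}\label{good}
There is an event $\GG$, whose complement has probability smaller than any power of $1/d$, on which $\N\le\tilde\N\le C$, $\|\tilde v\|_\infty\le d^{-1/4}$, and
\[
\|J^{(n)}\|,\ \|\tilde J^{(n)}\|\le2\bar b_n+Cd^{-1/4}\qquad\text{for all }n.
\]
\end{lemma}

\begin{proof}
The exponential moments give the bounds on $\tilde\N$ and $\tilde v$, and hence on $\tilde J^{(n)}$. We may also require $\max\tilde w_k/\min\tilde w_k\le\exp(d^{1/4})$.

In the energy basis, the span of the Krylov vectors with index at least $n$ consists of the vectors $g_k/\sqrt{w_k}$ with $\sum_kg_kE_k^m=0$ for all $m<n$. The condition on $g$ does not involve the weights. Let $f$ and $\tilde f$ be the vectors obtained from one such $g$, and let $p=\lceil\sqrt d\rceil$. Each application of $H$ extends the support on the chain by one site, and $\bar b_{n-p}\le\bar b_n+\sqrt{p/d}$. Therefore
$\|H^p\tilde f\|\le(2\bar b_n+Cd^{-1/4})^p\|\tilde f\|$.
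The same bound holds for $f$ with an extra factor $\exp(d^{1/4})$. For $\|f\|=1$ we have $\|Hf\|\le\|H^pf\|^{1/p}$, which proves the claim.
\end{proof}

Whenever we insert or remove the indicator of $\GG$ below, the averaged quantity has second moment bounded by a power of $d$, so the error is negligible.

\subsection{Concavity in the spectral weights}

As a minimum of linear functions, $h_n$ is concave in the weights. Since $\langle\tilde w_k\rangle=1/d$, Jensen's inequality and Eq.~\eqref{heine} give
\begin{equation}
B_n\equiv\Big\langle\ln\frac{h_n}{\tilde h_n}\Big\rangle\ge0,\qquad
\frac1d\sum_{m}B_m\to\ell,\qquad
\frac1d\sum_{m\ge n}B_m\le C\sqrt{1-n/d}.
\label{B}
\end{equation}
For the last bound, compare $\mathcal D_n$ and $\tilde{\mathcal D}_n$ term by term. This yields
\[
\sum_{m\ge n}\ln\frac{h_m}{\tilde h_m}\le\max_{|T|=d-n}\sum_{k\in T}\ln\frac1{d\tilde w_k}\le\Big[(d-n)\sum_k\ln^2(d\tilde w_k)\Big]^{1/2},
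\]
and $\langle\ln^2(d\tilde w_k)\rangle$ is bounded.

Concavity also applies to the squared distance of $(z-H)^{-1}|K_0\rangle$ from the span of the first $n$ Krylov vectors,
\begin{equation}
\kappa_n(z)=\min_{\deg P<n}\sum_kw_k\Big|\frac1{z-E_k}-P(E_k)\Big|^2
=\frac{h_n|Q_n(z)|^2}{|Q_0(z)|^2}\,\big\|(z-J^{(n)})^{-1}|K_n\rangle\big\|^2 .
\label{kappa}
\end{equation}
The second form follows from $(z-J)^{-1}_{m0}=b_1\cdots b_mQ_{m+1}/Q_0$. Thus $\langle\ln(\kappa_n/\tilde\kappa_n)\rangle\ge0$. The logarithm is bounded by $\max_k|\ln(d\tilde w_k)|$, so we may restrict it to $\GG$.

Let $z$ be bounded and at a fixed distance from $[-2\bar b_n,2\bar b_n]$. On $\GG$, the norm in Eq.~\eqref{kappa} is bounded above and below. By the resolvent identity and exponential decay, it differs from its value for $\bar J$ by at most $C\sum_je^{-c|j-2n|}|v_j|$. The same holds for $\tilde J$, and $\sum_j(|v_j|+|\tilde v_j|)\le C\sqrt d$. Since $Q_0=\tilde Q_0$, we conclude that, uniformly in such $z$,
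\begin{equation}
U_n(z)\equiv B_n+\Big\langle\mathbf 1_\GG\ln\frac{|Q_n(z)|^2}{|\tilde Q_n(z)|^2}\Big\rangle\ge-\epsilon_n,
\qquad\epsilon_n\ge0,\quad\frac1d\sum_n\epsilon_n\to0 .
\label{U}
\end{equation}

\subsection{The ends of the chain}

\begin{lemma}\label{ends}
The mean contribution to $\N$ of the sites $n\le\delta d$ and $n\ge(1-\delta)d$ is at most $C\sqrt\delta+o(1)$.
\end{lemma}

\begin{proof}
Let $\N_n=\frac12\sum_{m\ge n}a_m^2+\sum_{m>n}e_m$, which decreases with $n$, and put $\tau_n=\langle\Tr(J^{(n)})^2-\Tr(\tilde J^{(n)})^2\rangle$. We have $\langle\ln(b_m^2/\tilde b_m^2)\rangle=B_m-B_{m-1}$. Summation by parts in $\langle\N_n-\tilde\N_n\rangle$ and Eq.~\eqref{etilde} give
\begin{equation}
\langle\N_n\rangle=\frac{\bar b_n^2}{s}+\frac{\tau_n}2+\bar b_n^2B_n-\frac1d\sum_{m\ge n}B_m+o(1).
\label{tail}
\end{equation}
Fix $0<r<1$ and take $n$ in the bulk. On the ellipse $z=\bar b_n(re^{i\varphi}+r^{-1}e^{-i\varphi})$, the generating function of the Chebyshev polynomials $T_j$ gives
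\[
\ln|z-E|^2=\ln\frac{\bar b_n^2}{r^2}-4\sum_{j\ge1}\frac{r^j}{j}\,T_j\Big(\frac{E}{2\bar b_n}\Big)\cos j\varphi .
\]
By Lemma \ref{good}, this applies to all zeros of $Q_n$ and $\tilde Q_n$. Hence $U_n$ has mean $B_n$ over $\varphi$, and its coefficient of $\cos2\varphi$ is $-r^2\tau_n/\bar b_n^2+o(1)$. Integrating Eq.~\eqref{U} against $1\pm\cos2\varphi$, we find
\begin{equation}
\tfrac12|\tau_n|\le r^{-2}\bar b_n^2(B_n+\epsilon_n)+o(1).
\label{tau}
\end{equation}
Insert the lower bound on $\tau_n$ into Eq.~\eqref{tail} and average over $\delta\le n/d\le2\delta$. Letting $d\to\infty$ and then $r\to1$, we obtain from Eq.~\eqref{B}
\[
\liminf\langle\N_{\lceil\delta d\rceil}\rangle\ge\frac{1-2\delta}{s}-\ell=c_{\beta_D}-\frac{2\delta}s .
\]
With Eq.~\eqref{mean}, this bounds the first end. For the second, use the upper bound on $\tau_n$ with $r=\frac12$ and average over $1-2\delta\le n/d\le1-\delta$. The last estimate in Eq.~\eqref{B} gives $C\sqrt\delta+o(1)$.
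\end{proof}

\section{Smooth displacements of the levels}
\label{sec:ward}

\subsection{Integration by parts}

For an energy $E$, an integer $M\ge1$ and $0<\eta\le2^{-M}/M$, define
\begin{equation}
\xi(y)=\frac1M\sum_{p=1}^M\im\frac{\eta_p}{y-z_p},\qquad \eta_p=2^p\eta,\quad z_p=E+i\eta_p,\qquad
\LL=\frac1d\sum_k\xi(E_k)\frac{\partial}{\partial E_k}.
\label{xi}
\end{equation}
Note that $\xi(E)=1$. The flow of $\xi$ preserves the order of the levels. Changing variables along it gives
\begin{equation}
\langle\LL F\rangle=\langle\Lambda F\rangle,\qquad
\Lambda=s\sum_kE_k\xi(E_k)-\frac sd\sum_{k\ne l}\frac{\xi(E_k)-\xi(E_l)}{E_k-E_l}-\frac1d\sum_k\xi'(E_k),
\label{ward}
\end{equation}
for any smooth function $F$ of the ordered levels such that $F$ and $\LL F$ grow at most polynomially. The variable $\LL\Lambda$ is bounded uniformly in $d$. It converges in probability to
\begin{equation}
I=s\int\xi^2\dd\rho+s\iint\Big(\frac{\xi(y)-\xi(y')}{y-y'}\Big)^2\dd\rho(y)\,\dd\rho(y').
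\end{equation}
The terms containing $f=\xi\xi'$ cancel because $\iint\frac{f(y)-f(y')}{y-y'}\dd\rho\,\dd\rho=\int yf\,\dd\rho$. Taking $F=\Lambda$, bounding the density of $\rho$ by a constant and using Plancherel's formula, we get
\begin{equation}
\langle\Lambda^2\rangle\to I\le C\eta_M+\frac C{M^2}\sum_{p,p'}\frac{\eta_p\eta_{p'}}{(\eta_p+\eta_{p'})^2}\le\frac CM ,
\label{fisher}
\end{equation}
with $C$ independent of $E$, $\eta$ and $M$. Spreading the displacement over many scales therefore makes its cost small.

\subsection{The induced Toda flow}

Let $\LL_z$ be the derivative \eqref{xi} with $\xi(y)$ replaced by $1/(y-z)$, and let $G(z)=(J-z)^{-1}$. Such derivatives generate the Virasoro symmetries of the Toda lattice \cite{AvM}. We derive the form needed here. Put $A_n=\sum_{m<n}a_m$, so that $\sqrt{h_n}P_n(y)=y^n-A_ny^{n-1}+\cdots$. Differentiating the norm of this polynomial, and its orthogonality to $P_{n-1}$, gives
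\[
d\,\LL_z\ln h_n=\sum_kw_k\frac{(P_n^2)'(E_k)}{E_k-z},\qquad
d\,\LL_zA_n=b_n\sum_kw_k\frac{(P_nP_{n-1})'(E_k)}{E_k-z}.
\]
For $\deg P\le m$, orthogonality gives $\sum_kw_kP_m(E_k)P(E_k)/(E_k-z)=P(z)G_{m0}$. Together with the Wronskian $b_n(P_{n-1}G_{n0}-P_nG_{n-1,0})=1$, this yields
\begin{equation}
\LL_z\ln h_n=2t_nG_{nn},\qquad \LL_zA_n=(t_{n-1}+t_n)\,b_nG_{n,n-1}-t_n,\qquad t_n=\frac{P_n'(z)}{d\,P_n(z)} .
\end{equation}
For nonreal $z$, the interlacing of zeros gives $t_{n+1}-t_n=O(1/d)$. On $\GG$, therefore, $\LL_z$ acts on each coefficient as $2t_n\TT_z$ up to an error $O(1/d)$, where
\begin{equation}
\TT_za_n=b_{n+1}G_{n+1,n}-b_nG_{n,n-1},\qquad \TT_zb_n=\tfrac12b_n(G_{nn}-G_{n-1,n-1}).
\label{toda}
\end{equation}
This is a Toda flow, $\TT_zJ=[\mathsf B,J]$ with $\mathsf B_{nm}=\frac12\sgn(m-n)G_{nm}(z)$.

The quantity $d\,t_n$ is the trace of the inverse of $z-J$ restricted to the first $n$ sites. Replacing $J$ by $\bar J$ changes it by $O(\sqrt d)$ on $\GG$. Hence $t_n=t(n/d,z)+o(1)$ uniformly in $n$, where
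\begin{equation}
t(x,z)=\int_0^x\frac{\dd y}{\sqrt{z^2-4b(y)^2}}=\frac12\Big[\sqrt{z^2-4b(x)^2}-\sqrt{z^2-4}\Big].
\end{equation}
For $x>0$ and $|E|<2b(x)$, its boundary value is
\begin{equation}
t(x,E+i0)=-iq,\qquad q=\tfrac12\big[\sqrt{4-E^2}-\sqrt{4b(x)^2-E^2}\big]>0 .
\label{q}
\end{equation}

\subsection{Absence of isolated defects}

\begin{lemma}\label{defect}
$\|v\|_\infty\to0$ in probability. Consequently $\|v\|^2\to2c_{\beta_D}$ in probability and in mean.
\end{lemma}

The proof shows that the chain near a defect must become reflectionless, and hence constant. This use of reflectionless limits is familiar from the spectral theory of Jacobi matrices \cite{Remling}.

\begin{proof}
\emph{Limiting chains.} Let $\mathcal X$ be the compact space of pairs $(x,\mathsf J)$, where $x\in[0,1]$ and $\mathsf J$ is a real symmetric tridiagonal matrix on $\mathbb Z$ of norm at most $3$, with entrywise convergence. For fixed $\delta,\varepsilon>0$, consider the open set
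\[
\mathcal O=\{\delta<x<1-\delta,\ |a_0|+|b_0-b(x)|>\varepsilon\}.
\]
Let $S^nJ$ be $J$ extended by zeros and centered at site $n$. Let $\nu_d$ be the mean counting measure, on $\GG$, of the points $(n/d,S^nJ)$ that lie in $\mathcal O$. Its mass is at most $C/\varepsilon^2$. We show that every limit point $\nu$ satisfies $\nu(\mathcal O)=0$. By Lemma \ref{good}, $\nu$-almost every chain obeys
\begin{equation}
b_m>0,\qquad\sum_m\big[a_m^2+(b_m-b(x))^2\big]<\infty,\qquad\|\mathsf J\|\le2b(x).
\label{limit}
\end{equation}

Fix a site $m$, and write $g(z)=G_{mm}(z)$ and $z_0=E+i\eta$. Let $\Phi$ be a smooth compactly supported function of $x$ and finitely many coefficients, with support in $\mathcal O\cap\{2b(x)>|E|\}$. Let $f\in C_c^\infty(\mathbb C)$. Apply Eq.~\eqref{ward} to the sum over $n$ of $\Phi f(g(z_0))$, evaluated at $(n/d,S^nJ)$. This sum is bounded by a constant times $\N$. Exponential decay makes all the resolvent expressions continuous on $\mathcal X$, so that $d\to\infty$ gives
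\begin{equation}
\Big|\int\TT\big[\Phi f(g(z_0))\big]\dd\nu\Big|\le\frac{C}{\sqrt M},\qquad
\TT=\frac1M\sum_p\frac{\eta_p}{i}\big[t(x,z_p)\TT_{z_p}-t(x,\bar z_p)\TT_{\bar z_p}\big],
\label{limward}
\end{equation}
with $C$ independent of $\eta$ and $M$.

\emph{The limit $\eta\to0$.} Let $\Sigma_\pm$ be the self-energies of the half-chains on either side of $m$,
\[
\Sigma_+=b_{m+1}^2(\mathsf J_{>m}-z)^{-1}_{m+1,m+1},\qquad \Sigma_-=b_m^2(\mathsf J_{<m}-z)^{-1}_{m-1,m-1},
\]
so that $1/g=a_m-z-\Sigma_+-\Sigma_-$. With $Y=\Sigma_+-\Sigma_-$, the commutator form of $\TT_z$ and the resolvent identity give
\begin{equation}
\TT_zg(z_0)=\sum_n\sgn(n-m)G_{mn}(z)G_{nm}(z_0)=g(z_0)g(z)\,\frac{Y(z_0)-Y(z)}{z_0-z}.
\end{equation}
For $z=z_p$ or $\bar z_p$, the Cauchy--Schwarz inequality bounds the sum by $\im g(z_0)/\eta$. Thus $\TT f(g(z_0))$ is bounded uniformly in $\eta$ at fixed $M$.

By Fubini's theorem, for almost every $E$ and $\nu$-almost every chain, the functions $g$ and $\Sigma_\pm$ have finite nonzero limits at $E+i0$, and $E$ is not an eigenvalue. Then $\eta_pG_{nn'}(z_p)\to0$, so $\TT\Phi\to0$ boundedly. In $\TT g(z_0)$, the terms with $z_p$ vanish because $Y(z_0)-Y(z_p)\to0$. The terms with $\bar z_p$ converge to the real number
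\[
-2\lambda_M\,q\,|g|^2\im Y,\qquad\lambda_M=\frac1M\sum_p\frac{2^p}{2^p+1}\ge\frac23 .
\]
Taking $\eta\to0$ and then $M\to\infty$ in Eq.~\eqref{limward}, we obtain
\[
\int\Phi\,(\partial_1f)(g)\,q\,|g|^2\im Y\,\dd\nu=0,
\]
where $\partial_1$ is the derivative in the real direction. Since $\Phi$ and $f$ are arbitrary, $\nu$-almost every chain in $\mathcal O$ has $\im\Sigma_+=\im\Sigma_-$ at every site, for almost every $|E|<2b(x)$.

\emph{Identification of the chain.} A half-line chain that is a square-summable perturbation of a constant one has positive spectral density almost everywhere on its band \cite[Theorem 1]{KS}. Hence $\im\Sigma_\pm>0$. Take imaginary parts in the recursions
\[
\Sigma_+^{(m-1)}=\frac{b_m^2}{a_m-E-\Sigma_+^{(m)}},\qquad \Sigma_-^{(m)}=\frac{b_m^2}{a_{m-1}-E-\Sigma_-^{(m-1)}} .
\]
Comparing them gives $|a_m-E-\Sigma_+|=|\Sigma_-|$ at site $m$. The bond on the other side gives $|a_m-E-\Sigma_-|=|\Sigma_+|$. Adding the squares, we find $(a_m-E)\re(1/g)=0$.

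Thus $\arg g=\pi/2$ almost everywhere on the band. By Eq.~\eqref{limit}, $\arg g$ is $0$ below the band and $\pi$ above it. These boundary values determine the bounded harmonic function $\arg g$, and $g\sim-1/z$ then gives $g=-(z^2-4b(x)^2)^{-1/2}$. Expanding at infinity, we get $a_m=0$ and $b_m^2+b_{m+1}^2=2b(x)^2$ for all $m$. Square summability forces $b_m=b(x)$, which is impossible in $\mathcal O$.

Hence $\nu(\mathcal O)=0$. As $\delta$ and $\varepsilon$ are arbitrary, Lemma \ref{ends} gives $\|v\|_\infty\to0$. It follows that $e_n=\frac12v_{2n-1}^2(1+o(1))$ in the bulk. Using Lemma \ref{ends} again, $\|v\|^2-2\N\to0$ in probability. The last claim follows from Eq.~\eqref{mean} and the moment bounds on $\N$.
\end{proof}

\section{Variances at large dimension}
\label{sec:var}

\subsection{Fourier modes of the fluctuations}

A \emph{symbol} is a function $f(x,\theta)=\sum_lf_l(x)e^{il\theta}$, with $f_l$ continuous on $[0,1]$ and $\sum_l\sup|f_l|<\infty$. Extending sequences by zero and the $f_l$ by constants, we let it act as
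\[
(\hat fv)_j=\sum_lf_l(j/2d)\,v_{j+l}.
\]
As $d\to\infty$, products and adjoints of these operators agree in norm with products and complex conjugates of symbols. Let $u$ be a random sequence with $\langle\|u\|^2\rangle$ bounded. Along a subsequence, the inner products converge,
\begin{equation}
\langle(u,\hat fv)\rangle\to\int f\,\dd\mu_{uv},
\end{equation}
and similarly for the pairs $(u,u)$ and $(v,v)$. Positivity of the limits on symbols $|f|^2$ shows that they form a positive $2\times2$ matrix of measures. This is the construction of microlocal defect measures \cite{Gerard}. It suffices to prove the theorem along such subsequences. We write $\mu=\mu_{vv}$, which has no mass at $x=0,1$ by Lemma \ref{ends}.

For a constant chain with hopping $b$, the inverse $R$ of $z-J$ has entries
\begin{equation}
R_{mm'}=\frac{\zeta^{|m-m'|}}{D},\qquad D=\sqrt{z^2-4b^2},\qquad\zeta=\frac{2b}{z+D}.
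\label{free}
\end{equation}
Direct multiplication gives
\begin{equation}
(RVR)_{nn}=\phi_{2n},\quad(RVR)_{n,n-1}=\phi_{2n-1}-\frac{v_{2n-1}}{D(z+D)},\quad
\phi_j=\frac1{D^2}\sum_{j'}\zeta^{|j-j'|}v_{j'} .
\label{RVR}
\end{equation}
The map $v\mapsto\phi$ has symbol $1/[D(z-2b\cos\theta)]$. The mode $\theta$ at position $x$ is therefore resonant with the energy $2b(x)\cos\theta$.

\subsection{The band edges}

The modes $\theta=0,\pi$ are not rotated by the Toda flow, and we treat them by concavity.

\begin{lemma}\label{edge}
The measure $\mu$ has no mass at $\theta=0$ or $\theta=\pi$.
\end{lemma}

\begin{proof}
Fix a smooth $\chi\ge0$ with compact support in $(0,1)$, and let $2<\lambda\le3$. We average Eq.~\eqref{U} at the real points $z=\lambda\bar b_n$ with weight $\chi(n/d)/d$. With $R=(z-\bar J^{(n)})^{-1}$, Lemma \ref{good} allows the expansion
\begin{equation}
\ln\frac{Q_n(z)^2}{\det(z-\bar J^{(n)})^2}=-2\Tr RV^{(n)}-\Tr(RV^{(n)})^2+O(\|v\|_\infty\|v\|^2)
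\label{taylor}
\end{equation}
on $\GG$, and likewise for $\tilde Q_n$. The remainders vanish in mean by Lemmas \ref{good} and \ref{defect}.

Put $x=n/d$ and $y=m/d$. We have $|\bar b_{m'}-\bar b_m|\le|m'-m|/(d\bar b_m)$. By the resolvent identity, $R_{mm'}$ is therefore given by Eq.~\eqref{free} with $b=b(y)$ and $z=\lambda b(x)$, up to an error
\[
O\big(e^{-c|m-m'|}\big[e^{-c(m-n)}+(d\bar b_m)^{-1}\big]\big).
\]
Here $D^2=(\lambda^2-4)(1-x)+4(y-x)$. Define
\[
\Xi(y)=\int_0^y\frac{2\chi(x)\,\dd x}{D(z+D)} .
\]
At fixed $y-x$, the integrand and its $y$-derivative are $O((y-x)^{-1/2})$, uniformly in $\lambda$. Hence $\Xi$ and $\Xi'$ are bounded uniformly in $\lambda$.

The reflection $E_k\to-E_k$ gives $\langle a_m\rangle=\langle\tilde a_m\rangle=0$. The averaged difference of the linear traces is thus
\[
\sum_m2\bar b_m\,\Xi(m/d)\,\langle b_m-\tilde b_m\rangle+o(1).
\]
The error is controlled by the Cauchy--Schwarz inequality, since $\sum_m(d\bar b_m)^{-2}\to0$. By Eq.~\eqref{split},
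\[
2\bar b_m\langle b_m-\tilde b_m\rangle=\bar b_m^2(B_m-B_{m-1})+O(\langle e_m+\tilde e_m\rangle).
\]
Summation by parts, with $B_0=\bar b_d=0$, and Eq.~\eqref{B} show that the linear terms are bounded independently of $\lambda$ as $d\to\infty$.

By Eq.~\eqref{RVR}, the averaged quadratic trace is $\int W_\lambda\,\dd\mu-\frac12\sum_m\Xi(m/d)\langle v_{2m-1}^2\rangle+o(1)$, where
\[
W_\lambda(y,\theta)=\int_0^y\frac{\chi(x)\,\dd x}{D\,[\lambda b(x)-2b(y)\cos\theta]}\ge0 .
\]
The term containing $\Xi$ is again bounded independently of $\lambda$. The entries of $\tilde v$ are independent, with variances $O(1/d)$ and $\langle\tilde v_{2m-1}\rangle=O(1/(d\bar b_m))$. The corresponding measure $\tilde\mu$ is thus bounded by $C\,\dd y\,\dd\theta$. The average over $\theta$ of the integrand of $W_\lambda$ is $\chi/D^2$, so Eq.~\eqref{U} gives
\[
\int W_\lambda\,\dd\mu\le C+\int W_\lambda\,\dd\tilde\mu\le C\ln\frac2{\lambda-2}.
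\]
On the other hand, $W_\lambda(y,0)\ge c\int_0^y\chi D^{-3}\dd x$, so that
\[
\liminf_{\lambda\to2}\sqrt{\lambda-2}\;W_\lambda(y,0)\ge c\,\chi(y).
\]
Fatou's lemma yields $\int_{\theta=0}\chi\,\dd\mu=0$. The reflection maps $v_j$ to $-(-1)^jv_j$ and hence $\theta$ to $\theta+\pi$, which settles the other edge.
\end{proof}

\subsection{The factor of four}

We now linearize Eq.~\eqref{toda}. With $R=(z-\bar J)^{-1}$, we have $G=-R-RVR$ up to an error of Hilbert--Schmidt norm $O(\|v\|_\infty\|v\|)$. In the bulk, $R$ is given by Eq.~\eqref{free} with $b=b(x)$, up to exponentially decaying errors of order $1/d$. In the product $b_nG_{n,n-1}$, the variation of $b_n$ cancels the extra term in Eq.~\eqref{RVR}. Both equations in \eqref{toda} then take the same form,
\begin{equation}
\LL_zv_j=-2t\,b\,(\phi_{j+1}-\phi_{j-1})+r_j .
\end{equation}
By Lemma \ref{defect}, the Euclidean norm of $r$ over the bulk tends to zero with all its moments. For the real displacement \eqref{xi} and any symbol $f$ supported in the bulk, this means
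\begin{equation}
\hat f\LL v=\widehat{i\Omega f}\,v+o(1),\qquad
\Omega(x,\theta)=\frac1M\sum_p\im\frac{4\eta_p\,t(x,z_p)\,b\sin\theta}{D(z_p)\,(2b\cos\theta-z_p)} .
\label{Omega}
\end{equation}
Let $|E|<2b(x)$ and $\eta\to0$. By Eq.~\eqref{q}, $\Omega\to-2q\,\sgn\sin\theta$ if $2b\cos\theta=E$, and $\Omega\to0$ otherwise.

\begin{lemma}\label{phase}
If $u_j=\langle v_j\rangle$ or $u_j=(-1)^jv_j$, then $\mu_{uv}=0$.
\end{lemma}

\begin{proof}
Let $f_1,f_2$ be symbols supported in the bulk, and put $F=(\hat f_1u,\hat f_2v)$. Equation \eqref{Omega} gives
\[
\langle\LL F\rangle\to i\int\Omega_*\bar f_1f_2\,\dd\mu_{uv},
\]
where $\Omega_*=\Omega$ in the first case and $\Omega_*=\Omega(x,\theta)-\Omega(x,\theta+\pi)$ in the second. Since $\Omega$ is real, $Z=\|\hat f_2v\|^2$ satisfies $\LL Z\to0$ in mean square. Applying Eq.~\eqref{ward} to $\Lambda Z$, we find
\[
\langle\Lambda^2Z\rangle=\langle Z\LL\Lambda\rangle+\langle\Lambda\LL Z\rangle\to I\int|f_2|^2\dd\mu .
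\]
We also have $|\langle\LL F\rangle|^2=|\langle\Lambda F\rangle|^2\le\langle\|\hat f_1u\|^2\rangle\langle\Lambda^2Z\rangle$. With Eq.~\eqref{fisher}, this becomes
\begin{equation}
\Big|\int\Omega_*\bar f_1f_2\,\dd\mu_{uv}\Big|^2\le\frac CM\int|f_1|^2\dd\mu_{uu}\int|f_2|^2\dd\mu .
\label{bog}
\end{equation}
By density, this extends to bounded measurable $f_1,f_2$ supported in the bulk. If $\sigma$ is the density of $|\mu_{uv}|$ with respect to $\mu+\mu_{uu}$, it follows that $|\Omega_*|\sigma\le C/\sqrt M$ almost everywhere on $0<x<1$. Because $\Omega_*$ is continuous in $E$ and $\eta$, one exceptional null set serves for all parameters.

At a point with $\sin\theta\ne0$, choose $E=2b(x)\cos\theta$ and let $\eta\to0$. Then $|\Omega_*|$ tends to $2q$, or to $4q$ in the second case if $E=0$. Letting $M\to\infty$ gives $\sigma=0$. The remaining set, where $\sin\theta=0$ or $x\in\{0,1\}$, has $\mu$-measure zero by Lemmas \ref{ends} and \ref{edge}. By positivity of the matrix of measures, $\mu_{uv}$ vanishes there too.
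\end{proof}

This proves Theorem \ref{thm} at $\beta=0$. The first choice of $u$, with $f=1$, gives $\|\langle v\rangle\|\to0$. Together with Lemma \ref{defect} this is (iii), and it allows us to replace second moments by covariances. The second choice, with $f=\chi(x)e^{2il\theta}$, gives (ii). In particular, $\sum_n\Var a_n-4\sum_n\Var b_n\to0$. By Lemma \ref{defect}, $\sum_n\Var a_n+4\sum_n\Var b_n\to2c_{\beta_D}$, and (i) follows.

\subsection{Finite temperature}
\label{sec:temp}

The dependence on $\beta$ is given by the Toda equations \cite{Teschl,DG}
\begin{equation}
\partial_\beta a_n=-(b_{n+1}^2-b_n^2),\qquad\partial_\beta b_n=-\tfrac12b_n(a_n-a_{n-1}).
\end{equation}
Let $\bar J(\beta)$ be the deterministic solution starting from $\bar J$, and form $v(\beta)$ from $J(\beta)-\bar J(\beta)$. The flow preserves the spectrum, so all coefficients remain bounded on $\GG$. Hence $|\partial_\beta v_j|\le C(|v_{j-1}|+|v_j|+|v_{j+1}|)$, and Gronwall's inequality gives, for bounded $\beta$,
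\begin{equation}
|v_j(\beta)|\le C\sum_{j'}e^{-|j-j'|}|v_{j'}(0)| .
\end{equation}
It follows that $\|v(\beta)\|$ is bounded on $\GG$, that $\|v(\beta)\|_\infty\to0$ in probability, and that the ends of the chain remain negligible. The same estimate compares $\bar J(\beta)$, extended by zeros, with the stationary constant chain of hopping $\bar b_n$. It shows that $\bar J(\beta)-\bar J$ has entries $O(1/d)$ in the bulk.

In the bulk, therefore, $\partial_\beta v_j=-b(x)(v_{j+1}-v_{j-1})$ up to an error whose norm tends to zero in mean square. Integrating, we find for every symbol supported there
\begin{equation}
\hat fv(\beta)=\widehat{fe^{-2i\beta b\sin\theta}}\,v(0)+o(1).
\end{equation}
The new factor has modulus one. It leaves $\mu$ unchanged, multiplies the measure $\mu_{uv}=0$ for $u_j=(-1)^jv_j$ by a phase, and preserves $\|\langle v\rangle\|\to0$. Statements (i) and (ii) follow as at $\beta=0$, which completes the proof of Theorem \ref{thm}. \qed

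\section{Conclusions and outlook}
\label{sec:concl}

In large Gaussian ensembles, the total variance of the TFD Lanczos coefficients is fixed by the Coulomb energy of the levels, or equivalently by the SFF integral in Eq.~\eqref{sff}. It is shared equally between $a_n$ and $2b_n$, and it is the same at every fixed inverse temperature. The approximate factor of four found for three levels in Ref.~\cite{Nandy} thus has an exact counterpart at large $d$. For a random initial state, the total $2/\beta_D$ splits into the part $c_{\beta_D}$ due to the levels and the part $\ln(\beta_D/2)-\psi(\beta_D/2)$ due to the weights. In the unitary ensemble these parts are $1-\gamma$ and $\gamma$.

Our statements concern sums along the chain. We have not determined the variance at an individual site, its profile in $n/d$, or whether the fluctuations are Gaussian. The sum rule holds for every spectrum, but the comparison in Sec.~\ref{sec:compare} and the integration by parts in Sec.~\ref{sec:ward} use the Gaussian ensembles. Extending Eq.~\eqref{main} to Wigner matrices, and finding its analogue for other densities of states, are natural next steps. Another is the regime in which $\beta$ grows with $d$, where the estimate of Sec.~\ref{sec:temp} no longer applies.

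\end{document}
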